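# The Subtype-Free Average Causal Effect: Identification by Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

When a disease has two mutually exclusive subtypes, the effect of an exposure on one of them can be measured among the people who would never develop the other. Sasson, Wang, Ogino and Nevo named this estimand the Subtype-Free Average Causal Effect (SF-ACE). They identified it under monotonicity and, under weaker assumptions, expressed it through two subtype-switching probabilities. In this paper, we prove all their identification formulas by one short argument. If nobody switches subtype, the principal stratum contains every case of the subtype of interest, so conditioning on it only rescales the risks. If some people do switch, we assign them the other subtype under both exposure levels. This leaves the SF-ACE unchanged and returns us to the first situation. The argument covers the difference and risk ratio scales together and needs no additional assumptions.

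**Keywords:** principal stratification, competing risks, monotonicity, sensitivity analysis

## 1 Introduction

Tumors that receive the same diagnosis may arise through different molecular pathways, and a risk factor need not act equally on all of them. An example is the relationship between smoking and the two subtypes of colorectal cancer defined by microsatellite instability. Giving such differences a causal meaning takes care, because discarding the cases of one subtype in order to study the other conditions on a consequence of the exposure.

Sasson et al. (2022) addressed this problem through principal stratification (Robins, 1986; Frangakis and Rubin, 2002). Their Subtype-Free Average Causal Effect (SF-ACE) compares the risks of one subtype among people who would escape the other whether exposed or not. Their main theoretical result consists of three propositions. The first identifies the effect on the difference scale when the exposure prevents neither subtype. The second and third allow the exposure to change a person's subtype, and give the difference and the risk ratio (RR) as functions of the switching probabilities.

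In this paper, we show that the formulas with switching are the formulas without switching, applied to a relabeled population. People who switch lie outside the principal stratum. Their outcomes can therefore be altered without affecting the estimand, as long as they stay outside it, and a suitable alteration eliminates switching. The resulting proof of the three propositions takes two paragraphs.

Section 2 sets up the notation, and Section 3 describes earlier proofs and related ideas. Section 4 states the results, and Section 5 offers closing remarks. The proofs are in Section A of the Appendix. All references to Sasson et al. are to the arXiv version, whose numbering of Propositions 1–3 we keep.

## 2 Preliminaries

Let $A\in\{0,1\}$ be the exposure and $\mathbf X$ the measured covariates. The potential outcome $Y(a)\in\{0,1,2\}$ records the subtype under exposure level $a$, with $0$ standing for no disease. Write
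$$
Y^{(k)}(a)=\mathbb 1\{Y(a)=k\},\qquad p_k(a)=\Pr[Y(a)=k].
$$
For the observed outcome $Y$, let $Y^{(k)}=\mathbb 1\{Y=k\}$ and $\pi_k(a,\mathbf x)=\Pr(Y=k\mid A=a,\mathbf X=\mathbf x)$.

We use three standard assumptions. The stable unit treatment value assumption (*SUTVA*) gives $Y=Y(A)$. *Weak ignorability* says that $A$ and $Y(a)$ are independent given $\mathbf X$, for each $a$ separately. *Positivity* says that $\Pr(A=a\mid\mathbf X)>0$ for $a=0,1$.

Under these assumptions, each risk is identified by standardization and by inverse probability of treatment weighting (IPTW; see Hernán and Robins, 2020):
$$
p_k(a)=\mathbb E_{\mathbf X}[\pi_k(a,\mathbf X)]
=\mathbb E\left[\frac{\mathbb 1\{A=a\}\,Y^{(k)}}{\Pr(A=a\mid \mathbf X)}\right].
\tag{1}
$$
Indeed, given $\mathbf X$, the weighted variable has mean $\pi_k(a,\mathbf X)$. This equals $\Pr[Y(a)=k\mid A=a,\mathbf X]$ by SUTVA, and hence $\Pr[Y(a)=k\mid\mathbf X]$ by weak ignorability. Averaging over $\mathbf X$ gives (1).

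We say that a person has *profile* $j\to k$ if $Y(0)=j$ and $Y(1)=k$. A *switcher* is a person with profile $1\to2$ or $2\to1$.

## 3 Review of existing approaches

### 3.1 Direct calculation

Sasson et al. (2022, Appendix A) write each effect as a quotient of joint probabilities of potential outcome indicators. They then transform the quotient using mutual exclusivity, monotonicity and the law of total probability. Their Propositions 1–3 are proved by separate chains of four, six and six equalities, and four more chains treat other combinations of scale and assumptions. As they observe, setting the switching probabilities to zero gives the formulas under the stronger monotonicity assumption. The shortest earlier route we know to all three propositions therefore consists of their two six-step calculations.

### 3.2 Related identification arguments

Dividing a population effect by the size of the only stratum that contributes to it is a classical device in the analysis of noncompliance (Bloom, 1984; Angrist et al., 1996). Codi et al. (2026) obtain a formula of the same kind for post-infection outcomes that vanish in the uninfected. Our treatment of populations without switchers is an instance of this idea. It rests on the same facts as the original proof of Proposition 1, and we claim no novelty for it.

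Koch and Imai (2026) characterize identification when the set of possible profiles is restricted, using a matrix criterion for the joint distribution and an additivity criterion for expectations. See also Hashimoto et al. (2026). Such criteria provide another way to find the formula in Proposition 1. Propositions 2 and 3 would need further calculation, because a general value of a switching probability is not a restriction on the set of profiles.

Our contribution is the reduction of an arbitrary population to one without switchers, which we have not seen used for the SF-ACE. None of the results cited in this section is used in the proofs.

## 4 The Subtype-Free Average Causal Effect

Let $S=\{Y(0)\ne2,\ Y(1)\ne2\}$ be the stratum that is free of subtype 2. The effects on subtype 1 are
$$
\text{SF-ACE}^{(1)}_D=\mathbb E[Y^{(1)}(1)-Y^{(1)}(0)\mid S],
\qquad
\text{SF-ACE}^{(1)}_{RR}=\frac{\mathbb E[Y^{(1)}(1)\mid S]}{\mathbb E[Y^{(1)}(0)\mid S]}.
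$$
We assume that the effect under discussion is defined. That is, $\Pr(S)>0$ and, for the RR, $\mathbb E[Y^{(1)}(0)\mid S]>0$.

Exchanging the subtype labels gives the definitions and results for subtype 2. Subtraction then gives the heterogeneity contrast $\theta=\text{SF-ACE}^{(1)}-\text{SF-ACE}^{(2)}$ on either scale.

We state the results in terms of the risks $p_k(a)$. Inserting the two expressions in (1) produces, respectively, the standardization and IPTW formulas of Sasson et al. (2022).

### 4.1 Identifiability

The stronger of their two monotonicity assumptions requires a case that would occur without exposure to occur, with the same subtype, under exposure.

**Assumption 1** (Subtype Monotonicity, or S-Monotonicity, for subtype $k$). *If $Y(0)=k$, then $Y(1)=k$.*

**Proposition 1.** *Suppose that SUTVA, weak ignorability and positivity hold, and that both subtypes satisfy S-Monotonicity. Then*
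$$
\text{SF-ACE}^{(1)}_D=\frac{p_1(1)-p_1(0)}{1-p_2(1)},
\tag{2}
$$
*where each risk is identified by either expression in (1).*

### 4.2 Relaxing S-Monotonicity

The weaker assumption permits the subtype to change.

**Assumption 2** (Disease Monotonicity, or D-Monotonicity, for subtype $k$). *If $Y(0)=k$, then $Y(1)\ne0$.*

The amount of switching is described by
$$
\lambda_1=\Pr[Y(1)=2\mid Y(0)=1],\qquad
\lambda_2=\Pr[Y(1)=1\mid Y(0)=2],
$$
with $\lambda_k=0$ if $p_k(0)=0$. Thus the profiles $1\to2$ and $2\to1$ have probabilities $\lambda_1p_1(0)$ and $\lambda_2p_2(0)$.

### 4.3 Formulas for sensitivity analysis

**Proposition 2.** *Suppose that SUTVA, weak ignorability and positivity hold, and that subtype 2 satisfies D-Monotonicity. Then*
$$
\text{SF-ACE}^{(1)}_D=
\frac{p_1(1)-\lambda_2p_2(0)-(1-\lambda_1)p_1(0)}{1-p_2(1)-\lambda_2p_2(0)},
\tag{3}
$$
*where each risk is identified by either expression in (1).*

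Sasson et al. state this result under D-Monotonicity for both subtypes, and remark that the assumption for subtype 2 is enough. On the RR scale, no monotonicity is needed.

**Proposition 3.** *Suppose that SUTVA, weak ignorability and positivity hold. Then*
$$
\text{SF-ACE}^{(1)}_{RR}=
\frac{p_1(1)-\lambda_2p_2(0)}{(1-\lambda_1)p_1(0)},
\tag{4}
$$
*where each risk is identified by either expression in (1).*

The three propositions are proved together in Section A.1 of the Appendix. Section A.2 obtains the remaining identification results of Sasson et al. from the same argument, and determines exactly which profiles obstruct identification.

## 5 Discussion

The original proofs are already elementary, and Propositions 1–3 belong to Sasson et al. (2022). The simplification lies in reversing the logical order: the general formulas follow from the special case by substitution. This removes the expansion of quotients of joint probabilities, as well as the need for a separate derivation for each scale and each set of assumptions.

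The reduction also explains the form of the results. For example, $\lambda_2p_2(0)$ appears twice in (3) because a single group of people is moved from the exposed risk of subtype 1 to the exposed risk of subtype 2. A sensitivity analysis thus amounts to adjusting three risks and repeating the analysis that assumes no switching.

## References

Angrist, J. D., G. W. Imbens, and D. B. Rubin (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association 91*(434), 444–455.

Bloom, H. S. (1984). Accounting for no-shows in experimental evaluation designs. *Evaluation Review 8*(2), 225–246.

Codi, A., E. Rogawski McQuade, R. Nabi, M. Stensrud, K. Choi, and D. Benkeser (2026). Causal vaccine effects on post-infection outcomes in the Naturally Infected. *arXiv:2604.00133*.

Frangakis, C. E. and D. B. Rubin (2002). Principal stratification in causal inference. *Biometrics 58*(1), 21–29.

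Hashimoto, N., Y. Kawakami, and J. Tian (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. *arXiv:2602.18762*.

Hernán, M. A. and J. M. Robins (2020). *Causal Inference: What If*. Boca Raton: Chapman & Hall/CRC.

Koch, B. and K. Imai (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. *arXiv:2611.31900*.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period—application to control of the healthy worker survivor effect. *Mathematical Modelling 7*(9–12), 1393–1512.

Sasson, A., M. Wang, S. Ogino, and D. Nevo (2022). The subtype-free average causal effect for heterogeneous disease etiology. *arXiv:2206.00209*.

# Appendix

Section A.1 proves Propositions 1–3. Sections A.2 and A.3 contain supplementary results on which that proof does not depend.

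## A Proofs and additional theory

### A.1 Proof of identification results

**Populations without switchers.** If nobody switches, then everyone with $Y(a)=1$ belongs to $S$, so
$$
\mathbb E[Y^{(1)}(a)\mid S]=\frac{p_1(a)}{\Pr(S)},\qquad a=0,1.
\tag{A.1}
$$
If subtype 2 also satisfies D-Monotonicity, then $Y(0)=2$ forces $Y(1)=2$, so
$$
\Pr(S)=1-p_2(1).
\tag{A.2}
$$
S-Monotonicity for both subtypes implies both conditions, which proves Proposition 1.

**Arbitrary populations.** Give every switcher the profile $2\to2$. Switchers lie outside $S$ before and after this change, so neither effect is altered. The new population has no switchers, and it satisfies D-Monotonicity for subtype 2 if the old one did. The relabeling turns $Y(0)$ from 1 into 2 for a fraction $\lambda_1p_1(0)$ of the population, turns $Y(1)$ from 1 into 2 for a fraction $\lambda_2p_2(0)$, and changes nothing else. The new risks are therefore
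$$
p_1^*(0)=(1-\lambda_1)p_1(0),\qquad
p_1^*(1)=p_1(1)-\lambda_2p_2(0),\qquad
p_2^*(1)=p_2(1)+\lambda_2p_2(0).
$$
By (A.1) for the new population, the risk ratio is $p_1^*(1)/p_1^*(0)$, which is Proposition 3. Under D-Monotonicity for subtype 2, (A.1) and (A.2) show that the difference is $[p_1^*(1)-p_1^*(0)]/[1-p_2^*(1)]$, which is Proposition 2. ∎

Note that (A.1) and (A.2) hold for any pair of potential outcomes with the stated profiles, and that (1) is applied only to the original risks. The relabeled outcomes are not required to satisfy ignorability.

### A.2 Additional identification results

#### A.2.1 Equality with the total effect on the RR scale

Without switchers, (A.1) gives $\text{SF-ACE}^{(1)}_{RR}=p_1(1)/p_1(0)$, which is the total effect. In particular, the two agree under S-Monotonicity for both subtypes.

#### A.2.2 The difference scale without monotonicity

Let $\lambda_2^0=\Pr[Y(1)=0\mid Y(0)=2]$, taken to be zero if $p_2(0)=0$. In addition to the switchers, relabel the people with profile $2\to0$ as $2\to2$. They too remain outside $S$. This adds $\lambda_2^0p_2(0)$ to $p_2^*(1)$, leaves $p_1^*(0)$ and $p_1^*(1)$ as they were, and ensures that (A.2) applies. Hence, with no monotonicity assumption,
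$$
\text{SF-ACE}^{(1)}_D=
\frac{p_1(1)-\lambda_2p_2(0)-(1-\lambda_1)p_1(0)}{1-p_2(1)-(\lambda_2+\lambda_2^0)\,p_2(0)}.
$$
This formula and its counterpart for subtype 2 contain all the formulas in Section A.3 of Sasson et al. (2022).

#### A.2.3 The profiles that obstruct identification

S-Monotonicity for both subtypes allows five profiles: $0\to0$, $0\to1$, $0\to2$, $1\to1$ and $2\to2$. Of the remaining four, the three that we relabeled are exactly those that prevent identification.

**Proposition A.1.** *Let $\mathcal P$ be a set of profiles containing these five. Consider all distributions with profiles in $\mathcal P$ that satisfy SUTVA, weak ignorability, positivity and $\Pr(S)>0$. In this model, $\text{SF-ACE}^{(1)}_D$ is identifiable if and only if $\mathcal P$ contains none of $1\to2$, $2\to1$ and $2\to0$.*

*Proof.* If the three profiles are absent, (A.1), (A.2) and (1) identify the effect. For the converse, consider the following populations of five equally likely individuals.

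| Population | Profiles | $\text{SF-ACE}^{(1)}_D$ |
|---|---|---|
| I | $0\to0,\ \ 0\to1,\ \ 0\to2,\ \ 1\to1,\ \ 2\to2$ | $1/3$ |
| II | $0\to0,\ \ 0\to1,\ \ 0\to1,\ \ 1\to2,\ \ 2\to2$ | $2/3$ |
| III | $0\to0,\ \ 0\to2,\ \ 0\to2,\ \ 1\to1,\ \ 2\to1$ | $0$ |
| IV | $0\to2,\ \ 0\to1,\ \ 0\to2,\ \ 1\to1,\ \ 2\to0$ | $1/2$ |

In each of them, $Y(0)$ has distribution $(3/5,1/5,1/5)$ and $Y(1)$ has distribution $(1/5,2/5,2/5)$. With $\mathbf X$ constant and $A$ an independent fair coin, all four produce the same observed distribution. Population I uses only the five basic profiles. Populations II, III and IV add $1\to2$, $2\to1$ and $2\to0$, respectively, and each has an effect different from that of Population I. ∎

Each of Populations II–IV arises from Population I by exchanging the exposed outcomes of two individuals, a standard way of demonstrating non-identifiability. The exchange leading to Population II corresponds to Example 2 of Koch and Imai (2026).

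### A.3 Formulas for subtype 2

Exchanging the subtype labels in (3) and (4) gives
$$
\text{SF-ACE}^{(2)}_D=
\frac{p_2(1)-\lambda_1p_1(0)-(1-\lambda_2)p_2(0)}{1-p_1(1)-\lambda_1p_1(0)},
\qquad
\text{SF-ACE}^{(2)}_{RR}=
\frac{p_2(1)-\lambda_1p_1(0)}{(1-\lambda_2)p_2(0)},
$$
where the first formula assumes D-Monotonicity for subtype 1. Under S-Monotonicity for both subtypes, set $\lambda_1=\lambda_2=0$.

The first formula corrects two misprints in Section A.1 of Sasson et al. (2022), neither of which affects their propositions as stated.

- Their standardization formula for subtype 2 under S-Monotonicity has $\pi_1(0,\mathbf X)$ in the denominator in place of $\pi_1(1,\mathbf X)$. In Population I it gives $1/4$, whereas the effect is $1/3$.
- Their formulas for subtype 2 in the proof of Proposition 2 do not exchange $\lambda_1$ and $\lambda_2$. In Population II they give $2/3$, whereas the effect is $0$.
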